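# Exact Inference for Panel Data Models and Its Higher-order Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inference on a slope in a fixed effects panel whose errors have serial and cross-sectional dependence of unknown form. We determine how accurate a procedure can be if it must be valid in finite samples for every stationary error process. For short-memory regressors, it can be as accurate as a Student $t$ procedure whose degrees of freedom are of order $T^{2/3}$. It cannot be more accurate, however large $N$ is. The rate is attained by a tournament among time shifts of the regressor, whose confidence set has exact coverage under stationarity alone. Its mean squared distance from the known-variance set, in standard errors, is $O(T^{-2/3})$ uniformly over a class of weakly dependent Gaussian and linear processes. A matching lower bound holds at every Gaussian law in the class. In particular, the best valid test falls short of the Neyman–Pearson power by the exact order $T^{-2/3}$.

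## 1 Introduction

Large panels usually have errors that are correlated over time and across individuals in unknown ways. The basic model is

$$Y_t=X_t\theta_0+A+U_t,\qquad t\in[T],\tag{1.1}$$

where $Y_t,X_t,U_t\in\mathbb R^N$, the slope $\theta_0$ is a scalar, $A$ collects the fixed effects, and $[T]=\{1,\dots,T\}$. If the standard deviation $\sigma$ of an estimator $\widehat\theta$ were known, one would report the one-sided confidence set

$$\mathcal C^\circ=[\theta^\circ,\infty),\qquad \theta^\circ=\widehat\theta-z\sigma,\tag{1.2}$$

where $z$ is the standard normal $1-\alpha$ quantile. We call $\mathcal C^\circ$ the oracle.

Feasible versions of (1.2) are developed by Driscoll and Kraay (1998), Gonçalves (2011), and Hidalgo and Schafgans (2021). Gao, Peng and Yan (2022), henceforth GPY, ask how accurate such inference is. They study Berry–Esseen bounds and Edgeworth expansions for panel sums, and use them to analyse the dependent wild bootstrap of Shao (2010). Their Corollary A.2 treats (1.1) with stationary errors that are independent of the regressors.

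These guarantees are asymptotic, and their errors depend on the unknown dependence. At a given $T$, standard autocorrelation robust tests can have size one (Preinerstorfer and Pötscher, 2016). Two questions follow. (i) Can the coverage error be removed for all stationary errors, while staying as close to the oracle as a kernel method does? (ii) How close can any such procedure come, and does a large cross-section help?

Finite-sample methods usually require more than stationarity. Lei and Bickel (2021) assume exchangeability, Spector, Barber and Candès (2025) assume invariances of the error array, and Pötscher and Preinerstorfer (2018) work with Gaussian and related models. The closest studies use time shifts. Harris (2020) and Yuan and Shou (2024) test independence under stationarity alone, at the cost of a factor of two in the level. Yao and Zhou (2026) obtain first-order detection rates with such tests. Placing the observed value at a random position among its comparators, as in the serial test of Besag and Clifford (1989), makes its rank exactly uniform. We use that device, and exactness itself is the easy part of this paper. To our knowledge, the second-order question, in the sense of Hodges and Lehmann (1970), has not been answered.

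We answer both questions. First, we construct a confidence set with exact coverage whose mean squared distance from the oracle is $O(T^{-2/3})$ squared standard errors. This is the mean squared error rate that Theorem 2.3 of GPY gives for the Bartlett variance estimator at its optimal bandwidth. It also matches the order of the $0.4T^{2/3}$ degrees of freedom recommended by Lazarus et al. (2018). Second, we prove that no valid procedure has a better rate once overcoverage is counted as a loss. This holds for every $N$, and even for a procedure tailored to the true Gaussian law. Thus the cross-section, which improves the Berry–Esseen bound in GPY, does not reduce the order of the cost of validity.

Section 2 states the assumptions, the method and the results. Section 3 concludes. Appendix A proves the main results, and Appendix B contains three preliminary lemmas.

We write $|\cdot|$ for the absolute value or the spectral norm, $|\cdot|_1$ for the largest absolute column sum, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For sequences of $N$-vectors, $\langle u,v\rangle=\sum_tu_t^\top v_t$ and $\|v\|^2=\langle v,v\rangle$. Deterministic sequences are extended by zero, and $v^{(k)}_t=v_{t-k}$. The standard normal distribution function and density are $\Psi$ and $\psi$. Positive constants $c,C,T_0$ may change from line to line. They depend only on $\alpha\in(0,1)$ and on the constant $C_0$ below, and never on $N$.

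## 2 The Setup and Asymptotic Theory

Section 2.1 gives the conditions and Section 2.2 introduces the method. Section 2.3 shows that its rate is optimal. Section 2.4 discusses additional regressors.

### 2.1 The Setup

We condition on the regressors throughout. Validity requires only the following condition.

**Assumption 1.** The process $\{U_t\}_{t\in\mathbb Z}$ is strictly stationary and independent of $\{X_t\}$.

Assumption 1 allows infinite moments, long memory, non-ergodicity and strong cross-sectional dependence.

Let $a=(a_1,\dots,a_T)$ be weights, computed from the regressors, with $\sum_ta_t=0_N$, $\|a\|=1$ and $\langle a,X\rangle\neq0$. Absorb the time average of $X_t$ into $A$, and call the demeaned regressor $x_t$. Choose its units so that $\langle a,x\rangle=1$. Then

$$\widehat\theta=\langle a,Y\rangle=\theta_0+\langle a,U\rangle,\qquad \sigma^2=\operatorname{Var}\langle a,U\rangle .$$

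The within estimator has $a=x$. The next two conditions are used only to study accuracy.

**Assumption 2.** For all $t\in[T]$, $\|x_t\|^2\le C_0/T$ and $\|a_t\|^2\ge 1/(C_0T)$. For every interval of integers $I\subset[T]$,
$$\sup_\omega\Big\|\sum_{t\in I}a_te^{\mathrm it\omega}\Big\|^2\le C_0|I|/T .$$

This says that the weights are spread over dates and frequencies. A small cross-section is enough to deliver it.

**Example 1.** Let $X$ be the sum of individual means and a centred Gaussian array whose $NT\times NT$ covariance matrix has eigenvalues bounded away from zero and infinity. Let $M$ be the within projection. Take $a\propto\Omega X$, where the nonrandom symmetric matrix $\Omega$ lies between two fixed positive multiples of $M$. Then Assumption 2 holds, for a suitable $C_0$, with probability $1-O(T^4e^{-N})$. This covers the within estimator and, under Assumption 3, generalized least squares (GLS).

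**Assumption 3.** The errors have mean zero, $\sum_{s\in\mathbb Z}|E[U_sU_0^\top]|\le C_0$, and $\operatorname{Var}\langle v,U\rangle\ge\|v\|^2/C_0$ for every finitely supported $v$. In addition, one of the following holds.

(a) $\{U_t\}$ is Gaussian.

(b) $U_t=\sum_{s\ge0}\Phi_s\varepsilon_{t-s}$ with $\sum_s|\Phi_s|_1\le C_0$, and $\max_{i,t}a_{it}^2\le C_0T^{-5/3}$. The $\varepsilon_{it}$ are i.i.d. with mean zero and variance one. They are distributed as $g(\zeta)$, where $\zeta$ is standard normal, $g$ is increasing and continuously differentiable, and $E[g'(\zeta)^4]\le C_0$.

No ordering of the individuals is used, and the autocovariances need no particular decay rate. Case (b) is a version of Example 1 of GPY and includes their $t_5$ innovations. When $\max|a_{it}|=O((NT)^{-1/2})$, its condition on $a$ holds if $T^{2/3}=O(N)$.

We measure the distance of a confidence set $\mathcal C$ from the oracle by

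$$\mathcal D(\mathcal C)=\sup\big\{|\theta-\theta^\circ|/\sigma:\ \theta\in\mathcal C\,\triangle\,\mathcal C^\circ\big\},\qquad\sup\emptyset=0 .\tag{2.1}$$

Thus $\mathcal C$ agrees with the oracle at every point more than $\mathcal D(\mathcal C)$ standard errors from $\theta^\circ$. For $\alpha\ne1/2$, a Student $t$ bound with $\nu$ degrees of freedom has $E[\mathcal D^2]\sim z^2/(2\nu)$.

### 2.2 The Shift Tournament

At the true slope, the statistics $\langle a^{(k)},Y-x\theta\rangle$, $k\in\mathbb Z$, form a stationary sequence. Only the one with $k=0$ is fully observed. To compare $m$ consecutive shifts on equal terms, we must restrict them to the dates that they share.

For a block $B$ of $m$ consecutive integers, these dates are

$$W_B=\{\max B+1,\dots,\min B+T\}.$$

For $k\in B$, let $f_{B,k}$ be $a^{(k)}$ restricted to $W_B$ and demeaned over $W_B$. If $0\in B$, then $W_B\subset[T]$. The *score* $\langle f_{B,k},Y-x\theta\rangle$ is then observable and does not depend on $A$.

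Heuristically, ranking the scores of a single block produces two errors. The critical value has error $m^{-1/2}$, and the discarded dates contribute an error $(m/T)^{1/2}$. Their squares sum to at least order $T^{-1/2}$. To do better, we let large blocks decide only how many rejections each smaller block may make.

Let $T\ge8$. Let $m_0=K$ and $m_L$ be the smallest powers of two with $K\ge T^{2/3}$ and $m_L\ge T^{1/3}$, and put $m_j=2^{-j}K$ for $0\le j\le L$. The test of $\theta_0=\theta$ against larger values is as follows.

1. Draw $J$ uniformly from $\{0,\dots,K-1\}$. Independently, draw $b_0\in\{\lfloor\alpha K\rfloor,\lceil\alpha K\rceil\}$ with mean $\alpha K$. Set $B_0=\{-J,\dots,K-1-J\}$, and let $B_{j+1}$ be the half of $B_j$ that contains $0$.
2. In round $j=0,\dots,L$, compute $s_{jk}=\langle f_{B_j,k},Y-x\theta\rangle$ for $k\in B_j$. The $b_j$ shifts with the largest scores win the round, with ties going to the smaller $k$. For $j<L$, let $b_{j+1}$ be the number of these winners that lie in $B_{j+1}$.
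3. Reject if the shift $0$ wins round $L$.

Only the quota is passed on, so a shift that loses one round may win the next. Let $\widehat{\mathcal C}$ be the set of values $\theta$ that are not rejected, using the same $(J,b_0)$ for all $\theta$. There are fewer than $2K$ scores and each is affine in $\theta$, so $\widehat{\mathcal C}$ is a finite union of intervals.

**Theorem 2.1.** *Under Assumption 1, $\Pr(\theta_0\in\widehat{\mathcal C})=1-\alpha$ for every $N\ge1$ and $T\ge8$.*

**Theorem 2.2.** *Under Assumptions 1–3, $E[\mathcal D(\widehat{\mathcal C})^2]\le CT^{-2/3}$ for $T\ge T_0$. The same bound holds conditionally on each value of $(J,b_0)$.*

Consequently, $\inf\widehat{\mathcal C}$ is a finite-sample valid lower confidence bound, and it equals $\widehat\theta-z\sigma+O_P(\sigma T^{-1/3})$. Applying the method to $Y$ and $-Y$ at level $\alpha/2$ gives a valid two-sided interval with the same accuracy at both ends.

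The exponent has a simple source. Within a block of size $m$, neighbouring order statistics are about $1/m$ apart, while each score is distorted by about $(m/T)^{1/2}$. The two quantities meet at $m=T^{1/3}$. The successive balancing of counts resembles the dyadic matching of Ajtai, Komlós and Tusnády (1984).

### 2.3 The Cost of Validity

Call a possibly randomized confidence set *valid* if its coverage is at least $1-\alpha$ for all $\theta_0$, all $A$ and all errors satisfying Assumption 1. Valid tests are defined in the same way.

**Theorem 2.3.** *Let Assumption 2 hold, and let $P$ be any stationary Gaussian error law satisfying Assumption 3. Let $\mathcal C$ be any valid confidence set, which may depend on $P$. Then, under $P$, for every fixed $A$ and $T\ge T_0$,*

$$\sup_{\theta_0}\Big\{\Pr(\theta_0\in\mathcal C)-(1-\alpha)+E[\mathcal D(\mathcal C)^2]\Big\}\ge cT^{-2/3}.\tag{2.2}$$

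Overcoverage enters (2.2) linearly because it reduces power linearly. It is zero for $\widehat{\mathcal C}$. Theorems 2.1–2.3 therefore show that one procedure attains the optimal order in (2.2) simultaneously at all these laws.

The lower bound does not rely on extreme processes. Besides $P$, the proof uses one stationary law. On the observed sample, that law has density at most 2 with respect to $P$ and is within $O(T^{-1/3})$ of $P$ in total variation.

The oracle test is most powerful when $\widehat\theta$ is the GLS estimator, that is, when

$$\operatorname{Cov}(U_t,\widehat\theta)-\sigma^2x_t\quad\text{is the same vector for all }t\in[T].\tag{2.3}$$

This includes the within estimator under white noise. In this case the theorems determine the loss of power.

**Corollary 2.1.** *Let Assumptions 1, 2 and 3(a) and condition (2.3) hold, and let $T\ge T_0$. For a test of $\theta_0=\theta^*$, let $\pi(h)$ be its power at $\theta_0=\theta^*+h\sigma$ and any fixed $A$.*

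1. *The shift tournament satisfies $\sup_{h\in\mathbb R}|\pi(h)-\Psi(h-z)|\le CT^{-2/3}$.*
2. *For each $h>0$, every valid test satisfies $\pi(h)\le\Psi(h-z)-c_hT^{-2/3}$, where $c_h>0$ depends only on $h,\alpha,C_0$.*

### 2.4 On Controls and Time Effects

Nuisance terms can be removed through the weights. If $1_N^\top a_t=0$ for all $t$, then neither $\widehat\theta$ nor any score depends on additive time effects.

An exogenous control $Z$ with an unknown coefficient drops out if $\langle a,Z\rangle=0$ and $\langle f_{B,k},Z\rangle=0$ for all $k\in B$ and all blocks $B\ni0$ of sizes $m_0,\dots,m_L$. These are $O(T^{4/3})$ linear restrictions on $NT$ weights. Theorem 2.1 then holds unchanged. So does Theorem 2.2, provided that the restricted weights satisfy its conditions.

## 3 Conclusion

For short-memory regressors, requiring validity under all stationary errors costs exactly the order $T^{-2/3}$. The shift tournament attains this order without estimating the dependence, and no valid procedure improves on it.

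The results have limits. We determine the rate but not the constant. For weights other than GLS, the sharp statement concerns the distance from the oracle rather than power. Assumption 2 excludes trends and step dummies, and interactive effects correlated with the regressor are outside the model. The numerical performance of the method remains to be studied.

## Appendix A

### A.1 Outline, Symbols and Useful Bounds

Propositions A.1 and A.2 describe the weights and the scores. Theorem 2.2 follows by comparing the tournament with deterministic thresholds. Theorem 2.3 rests on the testing inequality in Proposition A.3.

Except in the proof of Theorem 2.1 and the verification of Example 1, Assumptions 1–3 are in force and $T$ is large. They give $c\|v\|^2\le\operatorname{Var}\langle v,U\rangle\le C\|v\|^2$. We may therefore rescale $Y$ so that $\sigma=1$.

Fix $(J,b_0)$ and define

$$S=\langle a,U\rangle,\qquad w_j=\sqrt{m_j/T},\qquad f_{jk}=f_{B_j,k},\qquad e_{jk}=a^{(k)}-f_{jk},$$
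$$\mu_k=\langle a^{(k)},x\rangle,\qquad\mu_{jk}=\langle f_{jk},x\rangle,$$
$$R=U+(z-S)x,\qquad G_k^\circ=\langle a^{(k)},R\rangle,\qquad G_{jk}=\langle f_{jk},R\rangle .$$

Since $\theta^\circ=\theta_0+S-z$, the scores at $\theta=\theta^\circ-\tau$ are

$$s_{jk}=G_{jk}+\tau\mu_{jk}.\tag{A.1}$$

Call $k$ *regular* if $|\mu_k|\le1/2$.

**Proposition A.1.** *For $0\le j\le L$, $k\in B_j$ and finitely supported real $\gamma$:*

1. *$\|\sum_l\gamma_la^{(l)}\|\le C\|\gamma\|$, $\ \|\sum_{l\in B_j}\gamma_le_{jl}\|\le Cw_j\|\gamma\|$, and $\sum_t\|e_{jk,t}\|\le Cm_j/\sqrt T$;*
2. *$\|f_{jk}-f_{j-1,k}\|\ge cw_j$ if $j\ge1$;*
3. *$|\langle a^{(l)},a\rangle|\le1-c$ for every $l\ne0$;*
4. *$\sum_{l\in\mathbb Z}\mu_l^2\le C$, $\ \sum_{l\in B_j}\mu_{jl}^2\le C$, and $|\mu_{jk}-\mu_k|\le Cw_j^2$.*

*Proof.* (1). Let $b$ equal $a$ on an interval $I$ and vanish elsewhere. Parseval's identity and Assumption 2 give $\|\sum_l\gamma_lb^{(l)}\|^2\le C_0\|\gamma\|^2|I|/T$. Taking $I=[T]$ proves the first bound.

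Put $v=\sum_{l\in B_j}\gamma_la^{(l)}$ and $W=W_{B_j}$, and let $v'$ be the part of $v$ outside $W$. To the left of $W$, only the first $m_j$ weights enter $v$. To the right, only the last $m_j$ enter. Hence $\|v'\|\le Cw_j\|\gamma\|$, and $v'$ is supported on at most $2m_j$ dates.

Because $\sum_tv_t=0_N$, the sequence $\sum_l\gamma_le_{jl}$ equals $v'$ outside $W$ and equals $-|W|^{-1}\sum_tv_t'$ on $W$. This gives the second bound. For a single shift, $\|a_t\|\le C/\sqrt T$ gives the third.

(2). On the $m_j$ dates of $W_{B_j}\setminus W_{B_{j-1}}$, the difference equals $a_{t-k}$ minus a vector of norm at most $Cm_jT^{-3/2}$. Its norm is therefore at least $c/\sqrt T$ at each of these dates.

(3). The function $p(\omega)=\|\sum_ta_te^{\mathrm it\omega}\|^2/(2\pi)$ is a probability density on $[-\pi,\pi]$ bounded by $C$, and
$$1\pm\langle a^{(l)},a\rangle=\int(1\pm\cos l\omega)p(\omega)\,d\omega .$$
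The length of $\{\omega:1\pm\cos l\omega<u\}$ does not depend on $l\neq0$ and tends to zero with $u$. For a small fixed $u$, the integral is thus at least $u/2$.

(4). By part 1, $|\sum\gamma_l\mu_l|$ and $|\sum\gamma_l\mu_{jl}|$ are at most $C\|\gamma\|$. Also $|\langle e_{jk},x\rangle|\le\max_t\|x_t\|\sum_t\|e_{jk,t}\|\le Cw_j^2$. ∎

**Proposition A.2.**

1. *$G_0^\circ=z$. Each $G_k^\circ$ has mean $z\mu_k$ and standard deviation within $|\mu_k|$ of one. The mean and variance of $G^\circ_k-G_{jk}$, and its covariance with $G_k^\circ$, are all $O(w_j^2)$.*
2. *Fix $j$. For regular $k\in B_j$, let $\xi_k=(G_{jk},(G_{jk}-G_{j-1,k})/w_j)$ if $j\geq1$, and $\xi_k=G_{0k}$ if $j=0$. Each $\xi_k$ has bounded mean and covariance matrix at least $cI$. The stacked vector has covariance matrix at most $CI$.*
3. *Any vector $G$ of $d$ of the variables $G_{jk}$ can be coupled with a Gaussian vector $\widetilde G$ of the same mean and covariance so that $E\|G-\widetilde G\|^2\le Cd^2T^{-5/3}$.*

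*Proof.* For finitely supported $v$,

$$\langle v,R\rangle=\big\langle v-\langle v,x\rangle a,\,U\big\rangle+z\langle v,x\rangle .\tag{A.2}$$

Its variance therefore lies between $c(\|v\|-|\langle v,x\rangle|)_+^2$ and $C\|v\|^2$.

(1). We have $G_k^\circ=\langle a^{(k)},U\rangle+(z-S)\mu_k$, where the first term has variance one by stationarity. Next, $G_k^\circ-G_{jk}=\langle e_{jk},R\rangle$, whose mean and variance are bounded using (A.2) and Proposition A.1. Summability of the autocovariances and $\|a_t\|+\|x_t\|\le C/\sqrt T$ give $\max_t\|\operatorname{Cov}(R_t,G_k^\circ)\|\le C/\sqrt T$. Multiplying by $\sum_t\|e_{jk,t}\|$ bounds the covariance.

(2). The upper bound follows from (A.2) and Proposition A.1.1. By part 1, the means are bounded, the first coordinate has variance at least $c$, and the two coordinates have covariance $O(w_j)$. By (A.2) and Propositions A.1.2 and A.1.4, the second coordinate has variance at least $c$.

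(3). In case (a) take $\widetilde G=G$. In case (b), by (A.2), the coefficient of any $\varepsilon_{it}$ in $G_{jk}$ has absolute value at most $C\max|a_{it}|\sum_s|\Phi_s|_1\le CT^{-5/6}$. Apply Lemma B.3. ∎

### A.2 Proofs of Main Results

**Verification of Example 1.** Constants here depend on the bounds in the example. The array $Z=\Omega X$ is centred Gaussian with covariance between $cM$ and $CM$. Thus $\operatorname{Var}(Z_t)\succeq cI_N$, and the real and imaginary parts of $\sum_{t\in I}Z_te^{\mathrm it\omega}$ have covariance at most $C|I|I_N$. By chi-square tail bounds, each inequality

$$\|Z_t\|^2\ge cN,\qquad\Big\|\sum_{t\in I}Z_te^{\mathrm it\omega}\Big\|^2\le CN|I|$$

fails with probability at most $2e^{-N}$, for suitable constants. Take a union bound over $t$, $I$ and a frequency grid of mesh $T^{-2}$. Between grid points the sum changes by at most $T^{-1}\sum_t\|Z_t\|\le C\sqrt N$.

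The same bounds hold for $MX$, and $\langle Z,X\rangle\ge c\|MX\|^2\ge cNT$. Hence $a=Z/\|Z\|$ and $x=MX/\langle a,X\rangle$ satisfy Assumption 2. ∎

**Proof of Theorem 2.1.** Fix $b_0$. At $\theta=\theta_0$ the scores are $\langle f_{B,k},U\rangle$. Using the whole path of $U$, run the tournament on the full binary tree with root $\{0,\dots,K-1\}$ and quota $b_0$. Each node selects its winners and gives each of its halves a quota equal to the number of winners in that half. The leaves, of size $m_L$, then select exactly $b_0$ final winners in total.

The weights and the tie rule commute with translation. Hence $k$ is a final winner if and only if the test with $J=k$ rejects on the data $(U_{k+1},\dots,U_{k+T})$. By stationarity,

$$\sum_{k=0}^{K-1}\Pr(\text{reject}\mid J=k,b_0)=b_0 .$$

Divide by $K$ and average over $b_0$. ∎

**Proof of Theorem 2.2.** Say that there is an *error at $\tau$* if $\theta^\circ-\tau$ is accepted and $\tau>0$, or rejected and $\tau<0$. Then $\mathcal D=\mathcal D(\widehat{\mathcal C})$ is the supremum of $|\tau|$ over errors.

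*Step 1: moderate $\tau$.* Put $\kappa=T^{-1/3}$, and let $\eta\in(0,1)$ be a small constant chosen below. For $r\in[4\kappa/\eta,1]$ put $\bar\tau(r)=(\eta r^3/\kappa)^{1/2}$, so that $\bar\tau(r)\ge2r$. We show that

$$\Pr\big(\text{there is an error with } r\le|\tau|\le\bar\tau(r)\big)\le C(\kappa/r)^3.\tag{A.3}$$

Consider positive $\tau$ first. Define

$$\delta_j=\frac r{100}\big(2^{-j/8}+2^{-(L-j)/8}\big),\qquad t_j=z+\delta_0+\dots+\delta_j\le z+r/4 .$$

Since $m_j\asymp2^{-j}\kappa^{-2}\asymp2^{L-j}\kappa^{-1}$, we have, with constants independent of $\eta$,

$$w_j^2\le C\eta\delta_j,\qquad 1+\bar\tau(r)^2/\delta_j^2\le C\eta\,m_j\delta_j,\tag{A.4}$$

$$\frac{m_j\delta_j^2}{\delta_j+w_j}\ge c\,2^{(L-j)/4}\frac r\kappa,\qquad \frac{m_jT^{-5/3}}{\delta_j^3}\le C2^{-j/2}\Big(\frac\kappa r\Big)^3.\tag{A.5}$$

By Lemma B.1, the test rejects if $s_{L0}>t_L$ and all of the following are nonnegative:

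$$F_0=b_0-\sum_{k\in B_0}1\{s_{0k}>t_0\},\qquad F_j=\sum_{k\in B_j}\big(1\{s_{j-1,k}>t_{j-1}\}-1\{s_{jk}>t_j\}\big),\quad 1\le j\le L .$$

Fix $j\ge1$. Couple $(G_{j-1,k},G_{jk})_{k\in B_j}$ with a Gaussian vector as in Proposition A.2.3. For regular $k$, put

$$D_k=1\{\widetilde G_{j-1,k}>t_{j-1}+\delta_j/4\}-1\{\widetilde G_{jk}>t_j-\delta_j/4\}.$$

The two thresholds lie in $[z-1,z+1]$ and differ by $\delta_j/2$. By Proposition A.2.1, both distribution functions are uniformly within $Cw_j^2$ of the normal one with the mean and variance of $G_k^\circ$. That normal density is bounded below on $[z-1,z+1]$. Hence $ED_k\ge c\delta_j-Cw_j^2$. All but $C$ shifts are regular, so for small $\eta$, (A.4) gives

$$\sum_{k\text{ regular}}ED_k\ge c_1m_j\delta_j,\tag{A.6}$$

where $c_1>0$ does not depend on $\eta$.

If $D_k\neq0$, then $|\widetilde G_{jk}-t_j|\le\delta_j+|\widetilde G_{jk}-\widetilde G_{j-1,k}|$. By Proposition A.2.2, $\widetilde G_{jk}$ has a bounded density conditionally on this increment, and the increment has mean absolute value $O(w_j)$. Therefore $ED_k^2\le C(\delta_j+w_j)$. Proposition A.2.2, Lemma B.2 and (A.5) now yield

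$$\Pr\Big(\sum_{k\text{ regular}}D_k<c_1m_j\delta_j/2\Big)\le\exp\big(-c\,2^{(L-j)/4}r/\kappa\big).\tag{A.7}$$

Call $k\in B_j$ *exceptional* if at least one of the following holds:

- $k$ is not regular;
- $\bar\tau(r)|\mu_{ik}|>\delta_j/8$ for some $i\in\{j-1,j\}$;
- $|G_{ik}-\widetilde G_{ik}|>\delta_j/8$ for some $i\in\{j-1,j\}$.

For every other $k$, (A.1) gives $|s_{ik}-\widetilde G_{ik}|\le\delta_j/4$ whenever $|\tau|\le\bar\tau(r)$. Thus, simultaneously for all these $\tau$,

$$F_j\ge\sum_{k\text{ regular}}D_k-2\,\#\{\text{exceptional }k\}.\tag{A.8}$$

By Proposition A.1.4, at most $C(1+\bar\tau(r)^2/\delta_j^2)$ shifts are of the first two kinds. By (A.4), this number is at most $c_1m_j\delta_j/10$ for small $\eta$. The expected number of the third kind is at most $Cm_j^2T^{-5/3}/\delta_j^2$. By Markov's inequality and (A.5), that number exceeds $c_1m_j\delta_j/10$ with probability at most $C2^{-j/2}(\kappa/r)^3$. Outside this event and the event in (A.7), $F_j\ge0$ for all $|\tau|\le\bar\tau(r)$.

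For $j=0$, take $D_k=\alpha-1\{\widetilde G_{0k}>t_0-\delta_0/4\}$. Proposition A.2.1 gives $ED_k\ge c\delta_0-C(w_0^2+|\mu_k|)$ for regular $k$. Since
$$\sum_{k\in B_0}|\mu_k|\le C\sqrt K\le C\eta K\delta_0,$$
(A.6) holds again, after decreasing $c_1$ if necessary. Using $ED_k^2\le1$, Lemma B.2 bounds the probability in (A.7) by $\exp(-cK\delta_0^2)\le\exp(-cr/\kappa)$. Inequality (A.8) holds with a further $1$ subtracted for the rounding of $b_0$, and $1\le c_1K\delta_0/10$ by (A.4). The exceptional shifts are counted as before. We now fix $\eta$ small enough for all these requirements.

Finally, $\mu_{L0}\ge3/4$, so $s_{L0}>t_L$ for all $\tau\ge r$ unless $|G_{L0}-z|\ge r/2$. The variable $G_{L0}-z$ has mean and variance $O(\kappa^2)$. By Proposition A.2.3 with $d=1$, this last event has probability at most $C\exp(-cr^2/\kappa^2)+CT^{-5/3}r^{-2}$.

The sum of all these probabilities is at most $C(\kappa/r)^3$. For negative $\tau$, use $t_j=z-\delta_0-\dots-\delta_j$ and the second part of Lemma B.1. The same estimates apply to $-F_j$, with the signs of $D_k$ and of the offsets $\delta_j/4$ reversed. This proves (A.3).

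*Step 2: large $\tau$.* Let $\Lambda=\max_{j,k}|G_{jk}|$. At most $C$ of the $\mu_k$ exceed $1/4$. Hence there are a constant $c_2>0$ and a point $\mu^*\in(1/4,3/4)$ with $|\mu_k-\mu^*|\ge2c_2$ for all $k$. The set $\mathcal H=\{k:\mu_k>\mu^*\}$ contains $0$ and has at most $C$ elements.

For large $T$, $|\mu_{jk}-\mu_k|\le c_2$. If $|\tau|>\Lambda/c_2$, then $s_{jk}-\tau\mu^*$ has the sign of $\tau(\mu_k-\mu^*)$ in every round. Apply Lemma B.1 with all thresholds equal to $\tau\mu^*$, so that $F_j=0$ for $j\ge1$. For $\tau>0$ the test rejects, because $|\mathcal H|\le b_0$. For $\tau<0$ it accepts, because $K-|\mathcal H|\ge b_0$. Thus $\mathcal D\le\Lambda/c_2$.

*Step 3: integration.* Put $\tau^*=\bar\tau(1)=(\eta/\kappa)^{1/2}$. Applying (A.3) at $r,2r,4r,\dots$ and finally at $1$ gives $\Pr(r<\mathcal D\le\tau^*)\le C(\kappa/r)^3$ for $r\in[4\kappa/\eta,1]$. Therefore

$$E[\mathcal D^21\{\mathcal D\le\tau^*\}]\le C\kappa^2+C\int_{4\kappa/\eta}^1r(\kappa/r)^3dr+C\kappa^3\tau^{*2}\le C\kappa^2 .$$

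For real $g,\widetilde g$ and $u>0$, we have $g^21\{|g|>u\}\le4\widetilde g^21\{|\widetilde g|>u/2\}+4(g-\widetilde g)^2$. Step 2 and Proposition A.2.3 with $d=1$ then give

$$E[\mathcal D^21\{\mathcal D>\tau^*\}]\le C\sum_{j,k}E[G_{jk}^21\{|G_{jk}|>c_2\tau^*\}]\le CK\big(e^{-c/\kappa}+T^{-5/3}\big)\le C/T .$$

Adding the two bounds completes the proof. ∎

The lower bounds use the next result. Write $\phi^\circ=1\{S>z\}$ and $d(S)=\min(|S-z|,1)$.

**Proposition A.3.** *Let $U$ be Gaussian. Suppose that $\phi=\phi(U_1,\dots,U_T)\in[0,1]$ has expectation at most $\alpha$ under every stationary law. Then*

$$\mathcal L:=\alpha-E\phi+E\big[|\phi-\phi^\circ|\,d(S)\big]\ge cT^{-2/3}.$$

*Proof.* *Step 1: a stationary perturbation.* By the lower variance bound in Assumption 3, we can write $U=\varepsilon+V$. Here the $\varepsilon_t$ are i.i.d. $N(0,cI_N)$, and $V$ is an independent stationary Gaussian process.

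Let $\beta\in(0,1)$ be a small constant, and put
$$n=\lceil T^{2/3}/\beta\rceil,\qquad m=(T-1)/n,\qquad w=\sqrt{m/T}.$$
Then $m\sim\beta T^{1/3}$ and $mw\le\beta^{3/2}$. Until $\beta$ is chosen, the constants $c,C$ do not depend on it.

Draw $\upsilon$ uniformly from $[0,m)$, independently of everything else. Partition the dates into the blocks

$$I_i=\mathbb Z\cap[\upsilon+im,\ \upsilon+(i+1)m).$$

Since $nm=T-1$, we have $k+1\in I_i$ if and only if $k+T\in I_{i+n}$. For such $k$, define

$$\ell_k=\sum_{t\in I_i}a_{t-k}^\top\varepsilon_t,\qquad r_k=\sum_{t\in I_{i+n}}a_{t-k}^\top\varepsilon_t,\qquad y_k=\langle a^{(k)},U\rangle-\ell_k-r_k,$$

$$\chi_k=\operatorname{sgn}(\ell_k)\operatorname{sgn}(r_k)\,1\{z-w\le y_k<z\},\qquad H_i=\frac1{2m}\sum_{k:\,k+1\in I_i}\chi_k .$$

Then $|H_i|\le1$. Given $(\upsilon,V)$, the variable $y_k$ involves $\varepsilon$ only on the blocks strictly between $I_i$ and $I_{i+n}$. Hence $H_i$ depends only on the blocks $I_i,\dots,I_{i+n}$. It is odd in the variables of $I_i$, and separately odd in those of $I_{i+n}$.

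Given $(\upsilon,V)$, assign to $\varepsilon$ on $I_p\cup\dots\cup I_q$ the density

$$\prod_{i=p}^{q-n}(1+H_i)$$

with respect to its Gaussian law, an empty product being one. Only the first factor involves $I_p$, and only the last involves $I_q$. By oddness, integrating out either end block removes the corresponding factor. These are therefore consistent probability densities, and Kolmogorov's theorem defines a conditional law for the whole sequence $\varepsilon$. The construction is a block analogue of the Markov chains with independent short stretches in Rosenblatt and Slepian (1962).

Let $Q$ be the resulting law of $\varepsilon+V$, after averaging over $(\upsilon,V)$. The construction commutes with time shifts, and the joint law of the partition and $V$ is shift invariant. Thus $Q$ is stationary.

Let $I_i$ be the block containing $1$, and put $B=\{k:k+1\in I_i\}$. Since $[T]\subset I_i\cup\dots\cup I_{i+n}$, we have $E_Q\phi=E[\phi(1+H_i)]$. The inequality $E_Q\phi\le\alpha$ gives

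$$2m\mathcal L\ge E\Big[\phi\sum_{k\in B}\chi_k\Big].\tag{A.9}$$

From now on, expectations refer to the original Gaussian law and to $\upsilon$.

*Step 2: the oracle test.* Given $\upsilon$, the variables $\ell_0,r_0,y_0$ are independent and centred normal. Condition also on $|\ell_0|$, $|r_0|$ and $u=z-y_0\in(0,w]$. Averaging over the four pairs of signs shows that $\phi^\circ\chi_0$ has conditional mean

$$\tfrac14\,1\big\{\,\big||\ell_0|-|r_0|\big|\le u<|\ell_0|+|r_0|\,\big\}\ge0 .$$

With probability $1/3$, the point $1$ lies in the middle third of the real interval defining $I_i$. Both end blocks then contain at least $m/3$ dates of $[T]$, so $\ell_0$ and $r_0$ have standard deviations between $cw$ and $Cw$. Also $\operatorname{Var}(y_0\mid\upsilon)=1-O(w^2)$. The event that $|\ell_0|,|r_0|\in(w,3w/2)$ and $u\in(w/2,w]$ thus has probability at least $cw$. Consequently

$$E[\phi^\circ\chi_0]\ge cw.\tag{A.10}$$

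Now fix $\upsilon$ and $k\in B\setminus\{0\}$. By Proposition A.1.3, the pair $(S,\langle a^{(k)},U\rangle)$ has covariance matrix at least $cI$. The end terms have standard deviation $O(w)$, so the same is true of $(y_0,y_k)$ and $(S,y_k)$. The pair $(y_0,y_k)$ is independent of $\varepsilon$ on the end blocks, and hence $E[1\{y_0>z\}\chi_k\mid\upsilon]=0$. It follows that

$$\big|E[\phi^\circ\chi_k\mid\upsilon]\big|\le\Pr\big(|y_0-z|\le|\ell_0+r_0|,\ |y_k-z|\le w\mid\upsilon\big)\le Cw^2.\tag{A.11}$$

*Step 3: replacing the oracle by $\phi$.* Let $\nu=\sum_{k\in B}1\{|y_k-z|\le w\}$. Given $(\upsilon,S)$, the vector $(y_k)_{k\in B\setminus\{0\}}$ is Gaussian. Its variances are at least $c$ by Step 2. Its covariance matrix is at most $CI$ by Proposition A.1.1, since removing independent terms and conditioning can only reduce a Gaussian covariance matrix. Lemma B.2.1 gives

$$E[e^\nu\mid\upsilon,S]\le e(1+Cw)^{2m}\le C .$$

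In particular, $E[\nu1\{\nu>u\}\mid S]\le Ce^{-u/2}$. For $\lambda\in(0,1]$,

$$|\phi-\phi^\circ|\,\nu\le|\phi-\phi^\circ|\,d(S)/\lambda+\nu1\{\nu>d(S)/\lambda\}.$$

Because $E\phi\le\alpha$, the expectation of the right side is at most
$$\mathcal L/\lambda+CE\,e^{-d(S)/(2\lambda)}\le\mathcal L/\lambda+C\lambda.$$
We may assume $\mathcal L\le1$. Optimizing over $\lambda$ gives $E[|\phi-\phi^\circ|\nu]\le C\sqrt{\mathcal L}$.

Combining this with (A.9)–(A.11), we obtain

$$2m\mathcal L+C\sqrt{\mathcal L}\ge cw-Cmw^2\ge w(c-C\beta^{3/2}).$$

Fix $\beta$ so that the right side is at least $cw/2$. Then $\mathcal L\ge c\min(w/m,w^2)$, and both terms in the minimum are of order $T^{-2/3}$. ∎

**Proof of Theorem 2.3.** For each $\theta_0$, let $\phi(u)$ be the probability that $\mathcal C$ excludes $\theta_0$ when the data are $x\theta_0+A+u$. Validity allows us to apply Proposition A.3. If $\mathcal C$ and $\mathcal C^\circ$ disagree at $\theta_0$, then $|S-z|=|\theta^\circ-\theta_0|\le\mathcal D(\mathcal C)$. Hence, for every $\theta_0$,

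$$\Pr(\theta_0\in\mathcal C)-(1-\alpha)+E\big[|\theta^\circ-\theta_0|\,1\{|\theta^\circ-\theta_0|\le\mathcal D(\mathcal C)\}\big]\ge cT^{-2/3}.$$

Average this inequality over $\theta_0\sim N(0,1)$. Let $\Sigma$ be the covariance matrix of the stacked errors. Given $Y$ and any auxiliary randomization, both $\theta^\circ$ and $\mathcal D(\mathcal C)$ are fixed. The conditional law of $\theta_0$ is normal with variance $(1+x^\top\Sigma^{-1}x)^{-1}\ge c$, so its density is bounded. The averaged expectation is therefore at most $CE[\mathcal D(\mathcal C)^2]$. Since overcoverage is nonnegative and an average is at most a supremum, (2.2) follows. ∎

**Proof of Corollary 2.1.** By (2.3), under the alternative we can write $Y-x\theta^*=A'+U+h\operatorname{Cov}(U,S)$ for a fixed vector $A'$. Let $\phi(u)$ be the rejection probability when $Y-x\theta^*=A'+u$. With $\Lambda_h(s)=e^{hs-h^2/2}$, the Gaussian shift formula gives $\pi(h)=E[\phi(U)\Lambda_h(S)]$. Therefore

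$$\Psi(h-z)-\pi(h)=E\big[(\phi^\circ-\phi)(\Lambda_h(S)-\Lambda_h(z))\big]+\Lambda_h(z)(\alpha-E\phi).\tag{A.12}$$

For $h>0$, the integrand equals $|\phi^\circ-\phi|\,|\Lambda_h(S)-\Lambda_h(z)|$, which is at least $c_h|\phi^\circ-\phi|\,d(S)$. Part 2 follows from Proposition A.3.

For the tournament, the last term of (A.12) vanishes by Theorem 2.1. By (2.3), each $G_{jk}$ is uncorrelated with $S$, so $\mathcal D=\mathcal D(\widehat{\mathcal C})$ is independent of $S$. The two tests disagree only if $|S-z|\le\mathcal D$. Thus (A.12) has absolute value at most

$$E\int_{|s-z|\le\mathcal D}\big|\psi(s-h)-\Lambda_h(z)\psi(s)\big|\,ds .$$

The integrand vanishes at $s=z$. It is Lipschitz uniformly in $h$, because $\Lambda_h(z)\le e^{z^2/2}$. The expression is at most $CE[\mathcal D^2]$, and Theorem 2.2 proves part 1. ∎

## Appendix B

### B.1 Preliminary Lemmas

**Lemma B.1.** *For any real $t_0,\dots,t_L$, define $F_0,\dots,F_L$ as in the proof of Theorem 2.2.*

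1. *If all $F_j\ge0$ and $s_{L0}>t_L$, the test rejects.*
2. *If all $F_j\le0$ and $s_{L0}\le t_L$, the test accepts.*

**Lemma B.2.** *Let $\xi_1,\dots,\xi_n$ be jointly Gaussian vectors. Suppose that each has covariance matrix at least $cI$, and that the stacked vector has covariance matrix at most $CI$. Put $p=C/c$.*

1. *For nonnegative measurable $g_k$, $\ E\prod_kg_k(\xi_k)\le\prod_k\big(Eg_k(\xi_k)^p\big)^{1/p}$.*
2. *Let $D_k\in[-1,1]$ be a function of $\xi_k$, with $\sum ED_k\ge\mu>0$ and $\sum ED_k^2\le v$. Then*
$$\Pr\Big(\sum_kD_k<\mu/2\Big)\le\exp\{-\min(\mu,\mu^2/v)/(16p)\}.$$

**Lemma B.3.** *Let $\varepsilon_i$ be i.i.d. as in Assumption 3(b), and let $v_i\in\mathbb R^d$ satisfy $\sum_i\|v_i\|^2<\infty$. Then $\sum_iv_i\varepsilon_i$ can be coupled with $Z\sim N(0,\sum_iv_iv_i^\top)$ so that*
$$E\Big\|\sum_iv_i\varepsilon_i-Z\Big\|^2\le C_0^2\,d\max_i\|v_i\|^2 .$$

### B.2 Proofs of Preliminary Lemmas

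**Proof of Lemma B.1.** Let $n_j=\#\{k\in B_j:s_{jk}>t_j\}$.

In case 1, $n_0\le b_0$. If $n_j\le b_j$, every shift with score above $t_j$ wins round $j$. Hence
$$b_{j+1}\ge\#\{k\in B_{j+1}:s_{jk}>t_j\}=n_{j+1}+F_{j+1}\ge n_{j+1}.$$
By induction $n_L\le b_L$, so the shift $0$ wins round $L$.

In case 2, $n_0\ge b_0$. If $n_j\ge b_j$, every winner has a score above $t_j$, and both inequalities in the display reverse. Thus $n_L\ge b_L$, and the shift $0$ does not win. ∎

**Proof of Lemma B.2.** Theorem 1(i) of Chen, Dafnis and Paouris (2015) gives the inequality in part 1 for centred jointly Gaussian vectors whose covariance matrix is at most $p$ times its block diagonal. This condition holds here, and the means can be absorbed into the $g_k$.

For $0\le\lambda\le1/2$, we have $Ee^{-\lambda(D_k-ED_k)}\le\exp(\lambda^2ED_k^2)$. Apply part 1 to $g_k=e^{-\lambda(D_k-ED_k)/p}$. By Markov's inequality, the probability in part 2 is at most $\exp\{(\lambda^2v-\lambda\mu/2)/p\}$. Take $\lambda=\min\{1/2,\mu/(4v)\}$. ∎

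**Proof of Lemma B.3.** We follow the martingale embedding argument of Eldan, Mikulincer and Zhai (2020). Restricting to the span of the $v_i$, we may assume that $\Sigma=\sum_iv_iv_i^\top$ is invertible.

Take independent Brownian motions $\beta_i$, and put $\varepsilon_i=g(\beta_i(1))$. The Clark–Ocone formula gives
$$\varepsilon_i=\int_0^1\gamma_i(t)\,d\beta_i(t),\qquad \gamma_i(t)=E[g'(\beta_i(1))\mid\beta_i(t)],$$
with $\gamma_i(t)>0$ for $t<1$. The Gaussian Poincaré and Hölder inequalities give $1\le Eg'^2\le(Eg')^{2/3}C_0^{1/3}$. Hence $E\gamma_i(t)^2\ge(Eg')^2\ge1/C_0$. Jensen's inequality gives $E\gamma_i(t)^4\le C_0$.

Let $Q_t=\sum_i\gamma_i(t)^2v_iv_i^\top$ and $\bar Q_t=EQ_t=E[\gamma_1(t)^2]\Sigma$. By Lévy's characterization, $dW_t=Q_t^{-1/2}\sum_iv_i\gamma_i(t)\,d\beta_i(t)$ defines a standard Brownian motion. Then
$$\sum_iv_i\varepsilon_i=\int_0^1Q_t^{1/2}dW_t,\qquad Z:=\int_0^1\bar Q_t^{1/2}dW_t\sim N(0,\Sigma).$$

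For positive definite $Q$ and $\bar Q$, we have $\|Q^{1/2}-\bar Q^{1/2}\|\le\|(Q-\bar Q)\bar Q^{-1/2}\|$. To see this, use an eigenbasis of $Q$ on the left and one of $\bar Q$ on the right, and apply $|\sqrt q-\sqrt{\bar q}|\le|q-\bar q|/\sqrt{\bar q}$ to each entry. The Itô isometry and independence now give

$$E\Big\|\sum_iv_i\varepsilon_i-Z\Big\|^2\le\int_0^1\frac{\operatorname{Var}(\gamma_1(t)^2)}{E\gamma_1(t)^2}\,dt\ \sum_i\|v_i\|^2\,v_i^\top\Sigma^{-1}v_i\le C_0^2\,d\max_i\|v_i\|^2 .\qquad∎$$
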